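\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{Regression with tempered Hermite noise:\\ a short proof of consistency on the visited range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of Araya's consistency theorem for the Nadaraya--Watson estimator, in a corrected form. The regressor is a fractional Brownian motion on $[0,1]$ with Hurst parameter $H_1$, the regression function $r$ is continuous, the kernel is Gaussian, and the bandwidth is $n^{-\kappa}$ with $0<\kappa<H_1/2$. If the errors are independent of the regressor and have bounded, uniformly decaying covariances, the estimator at $x$ converges in probability to $r(p(x))$, where $p(x)$ is the visited point nearest to $x$. The original statement has the limit $r(x)$ for every $x$, which is false in general at unvisited points. The only property of the regressor used in the convergence proof is H\"older continuity. For normalized tempered Hermite noise built from a Bai--Taqqu kernel, we also obtain almost sure convergence, with no independence or covariance assumption.
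\end{abstract}
\vskip0.3cm

{\bf 2010 AMS Classification Numbers:} 62G08, 62G20, 60G22.
\vskip0.3cm
{\bf Key Words and Phrases}: Nadaraya--Watson estimator; Fractional Brownian motion; Generalized Hermite process; Tempering; H\"older continuity.

\section{Introduction}

Hermite processes have the covariance of fractional Brownian motion (fBm) but live in a Wiener chaos of arbitrary order, and so they provide non-Gaussian models of long memory. Bai and Taqqu \cite{bai} enlarged this class by allowing general homogeneous kernels. Exponential tempering was applied to fBm in \cite{mer}, to Hermite processes in \cite{sab}, and to the class of Bai and Taqqu by Araya \cite{araya}.

The main theorem of \cite{araya} (Theorem 1 there) concerns a regression in which the regressor is an fBm $B$ with Hurst parameter $H_1$, observed at the times $i/n\in[0,1)$, and the errors are normalized increments of the tempered process. It asserts that the Nadaraya--Watson estimator $\hat r_n(x)$, with Gaussian kernel and bandwidth $n^{-\kappa}$, converges in probability to $r(x)$ for every $x\in\R$. The function $r$ is assumed H\"older continuous. The exponent $\kappa$ is restricted by $H_1/2$, by the H\"older exponent of $r$, and by the rate of decay of the error covariances.

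This statement needs a correction. If $x\neq0$, the path of $B$ stays away from $x$ with positive probability, and then no estimator can recover $r(x)$ (Proposition \ref{imposs}). We determine the actual limit at every $x$:
\[
\hat r_n(x)\longrightarrow r(p(x)),\qquad p(x):=\mbox{the point of $B([0,1])$ nearest to $x$}.
\]
In Theorem \ref{main} the convergence is in probability, under the conditions on the errors used in \cite{araya}: independence from $B$, bounded variances and decaying covariances. We need only that $r$ is continuous and $0<\kappa<H_1/2$. In particular, the conclusion of \cite{araya} is obtained in every case in which it is true.

The idea is to estimate ratios of kernel weights, and never the numerator or the denominator of $\hat r_n$ separately. When $\kappa<H_1/2$, H\"older continuity of $B$ makes neighbouring weights almost equal. Hence no single weight is large, and the noise averages out. A comparison with the weight at a time when $B$ is near $p(x)$ disposes of the bias. The same observation gives almost sure convergence, for any dependence between regressor and noise, when the normalized errors come from a tempered process with a Bai--Taqqu kernel (Theorem \ref{as}).

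As for earlier proofs, the one in \cite{araya} rests on four lemmas and on second moment estimates from Sued, Torres and Tudor \cite{sued}. Roa, Slaoui and Torres \cite{roa} recently followed the same method for random sampling times. In this method one replaces the kernel sums by integrals, shows that these converge to multiples of the local time of $B$, and bounds the noise through the bivariate Gaussian densities of $B$ (see also \cite{bour}). One must then divide by the local time, which vanishes at unvisited points. None of these steps is needed here.

Several of the ideas below are classical. Proving consistency by showing that the weights concentrate and that the largest one vanishes goes back to Stone \cite{stone}. The bias bound is Laplace's method, and the nearest-point limit of Gaussian averages is known in the denoising literature; see \cite[Section 4.4]{wolf}. The restriction to visited points is familiar from the estimation of diffusion coefficients \cite{flor}, and the role of the range of $B$ is noted in \cite[Remark 2]{roa}. What we add is the comparison of neighbouring weights, which makes these ideas sufficient for the present model.

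The paper has the following plan. Section 2 defines the tempered process. Section 3 contains the whole proof of the consistency theorem and explains the correction. Section 4, which is not needed for Section 3, removes the assumptions on the errors in the tempered Hermite case. The Appendix states the standard facts that we use.

\section{Preliminaries}

We write $\y=(y_1,\dots,y_k)$, $\one=(1,\dots,1)$ and $\R_+=(0,\infty)$. The symbol $I_k$ denotes the multiple Wiener--It\^o integral of order $k$, and $\|\cdot\|$ is the norm of $L^2(\R^k)$. The following definition is taken from \cite{bai}.

\begin{definition}\label{kernel}
A measurable function $g$ on $\R_+^k$, not zero almost everywhere, is a generalized Hermite kernel if
\begin{itemize}
\item[(H1)] $g(c\y)=c^\alpha g(\y)$ for all $c>0$, where $H:=\alpha+k/2+1\in(1/2,1)$;
\item[(H2)] $C_g:=\int_{\R_+^k}|g(\y)g(\one+\y)|\,d\y<\infty$.
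\end{itemize}
\end{definition}

As usual we take $g$ symmetric \cite[Remark 3.7]{bai}, and we extend it by zero to $\R^k$. For $\lambda>0$, the tempered generalized Hermite process is
\begin{equation}\label{process}
Z^\lambda(t)=I_k(f^\lambda_{0,t}),\qquad
f^\lambda_{s,t}(\y):=\int_s^t g(u\one-\y)\prod_{j=1}^k e^{-\lambda(u-y_j)}\,du .
\end{equation}
We check in Lemma \ref{Z} that it is well defined.

\begin{remark}
In \cite{araya}, the integral in (H2) carries a factor $e^{-2\lambda u\sum_j y_j}$, and the range of $u$ is not specified. Our (H2) is that condition for all $u\ge0$. This choice matters only in Section 4, since Section 3 does not use the structure of $Z^\lambda$.
\end{remark}

\section{Non parametric estimation}

Let $B$ be an fBm with Hurst parameter $H_1\in(0,1)$ and let $r:\R\to\R$ be continuous. We observe $B_{i/n}$ and
\begin{equation}\label{model}
Y_{i/n}=r(B_{i/n})+\xi_i,\qquad 0\le i\le n-1 .
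\end{equation}
The errors $\xi_i$ may depend on $n$. In \cite{araya} they are
\begin{equation}\label{noise}
\xi_i=S_n\left(Z^\lambda\left(\tfrac{i+1}{n}\right)-Z^\lambda\left(\tfrac in\right)\right),
\end{equation}
where $S_n\ge0$ is a normalizing constant. In this section we allow any errors with the following property.
\begin{itemize}
\item[(N)] For each $n$, the vector $(\xi_i)$ is independent of $B$, and $|E\,\xi_i\xi_j|\le\rho(|i-j|)$ for all $i,j$. Here $\rho:\{0,1,\dots\}\to[0,\infty)$ is nonincreasing, tends to zero, and does not depend on $n$.
\end{itemize}
The setting of \cite{araya} is the case $\rho(m)=C(1+m)^{l_R}$ with $-1<l_R<0$. Independence is used there when the expectations of the kernel terms and of the errors are factorized.

With the Gaussian kernel $K(y)=(2\pi)^{-1/2}e^{-y^2/2}$ and the bandwidth $h=n^{-\kappa}$, the estimator is
\[
\hat r_n(x)=\sum_{i=0}^{n-1}w_iY_{i/n},\qquad
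w_i:=\frac{K((x-B_{i/n})/h)}{\sum_{j=0}^{n-1}K((x-B_{j/n})/h)} .
\]
The weights are positive and add up to one. We split the estimator as
\[
\hat r_n(x)=\sum_i w_i\,r(B_{i/n})+\sum_i w_i\,\xi_i=:M_1^{(n)}(x)+M_2^{(n)}(x).
\]
Let $J:=B([0,1])$, a compact interval, and let $p(x)$ be the point of $J$ nearest to $x$.

From now on $0<\kappa<H_1/2$, and we fix $a\in(2\kappa,H_1)$. Almost every path of $B$ is H\"older continuous of order $a$ on $[0,1]$. For such a path, the function $U(t):=\frac12(x-B_t)^2$ satisfies
\[
|U(t)-U(s)|\le\Big(|x|+\max_{[0,1]}|B|\Big)\,|B_t-B_s|\le A\,|t-s|^a .
\]
The finite random constant $A$ can be chosen the same for all $x$ in a bounded set. Consequently,
\begin{equation}\label{ratio}
\frac{w_i}{w_j}=\exp\Big(n^{2\kappa}\big[U(j/n)-U(i/n)\big]\Big)\le\exp\big(A\,n^{2\kappa-a}|i-j|^a\big).
\end{equation}
Both terms will be handled with \eqref{ratio}. We begin with $M_1^{(n)}$.

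\begin{prop}\label{bias}
Let $r$ be continuous and $0<\kappa<H_1/2$. Almost surely, $M_1^{(n)}(x)\to r(p(x))$, uniformly for $x$ in bounded sets.
\end{prop}

\begin{proof}
Write $p=p(x)=B_\tau$ with $\tau\in[0,1]$, and choose $j\le n-1$ with $|j/n-\tau|\le1/n$. For $y\in J$ we have $(y-p)(p-x)\ge0$, so $(y-x)^2\ge(y-p)^2+(p-x)^2$. Therefore
\[
U(i/n)\ge\tfrac12(B_{i/n}-p)^2+U(\tau)\ge\tfrac12(B_{i/n}-p)^2+U(j/n)-An^{-a}.
\]
Since $w_j\le1$ and $2\kappa<a$, the equality in \eqref{ratio} gives
\[
w_i\le e^{A}\exp\big(-\tfrac12n^{2\kappa}(B_{i/n}-p)^2\big).
\]
Let $\omega$ be the modulus of continuity of $r$ on $J$, and let $\delta>0$. Separating the indices with $|B_{i/n}-p|\le\delta$ from the others, we get
\[
|M_1^{(n)}(x)-r(p)|\le\omega(\delta)+2\max_J|r|\;n\,e^{A}e^{-n^{2\kappa}\delta^2/2}.
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

We turn to $M_2^{(n)}$.

\begin{lemma}\label{var}
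Assume (N) and $0<\kappa<H_1/2$. For every $x\in\R$, $M_2^{(n)}(x)\to0$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
Fix $m\ge1$ and let $n\ge m$. Every index $i$ lies in a set of $m$ consecutive indices. Summing \eqref{ratio}, in the form $w_i\le w_j\exp(An^{2\kappa-a}m^a)$, over the $j$ in this set gives
\[
m\,w_i\le\exp(An^{2\kappa-a}m^a).
\]
The right side tends to $1$ and $m$ is arbitrary, so $\max_iw_i\to0$ almost surely.

The weights are functions of $B$. Thus (N) gives, on separating $|i-j|<m$ from $|i-j|\ge m$,
\[
E\big[M_2^{(n)}(x)^2\,\big|\,B\big]\le\sum_{i,j}w_iw_j\,\rho(|i-j|)\le2m\,\rho(0)\max_iw_i+\rho(m).
\]
Take expectations. By bounded convergence, $\limsup_nE[M_2^{(n)}(x)^2]\le\rho(m)$. Now let $m\to\infty$.
\end{proof}

Together, these two bounds give the consistency theorem.

\begin{theorem}\label{main}
Let $r$ be continuous, let $K$ be the Gaussian kernel, and assume (N) and $0<\kappa<H_1/2$. For every $x\in\R$,
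\[
\hat r_n(x)\longrightarrow r(p(x))\qquad\mbox{in probability.}
\]
In particular, $\hat r_n(x)\to r(x)$ in probability on the event that $B$ visits $x$ during $[0,1]$. The convergence to $r(x)$ holds on the whole probability space if and only if $r(p(x))=r(x)$ almost surely, which is always the case for $x=0$.
\end{theorem}

\begin{proof}
Add the limits in Proposition \ref{bias} and Lemma \ref{var}. The remaining assertions hold because $p(x)=x$ for $x\in J$, limits in probability are unique, and $0=B_0\in J$.
\end{proof}

\begin{remark}
The bandwidth condition printed in \cite[Theorem 1]{araya} is $\kappa<\min\{H_1/2,\,l_R,\,H_1\gamma_r\}$, where $\gamma_r$ is the H\"older exponent of $r$. Since $l_R<0$, the middle entry must be read as $-2l_R$, as in the lemmas that precede that theorem. Theorem \ref{main} needs only the first of the three restrictions.
\end{remark}

The next result shows that the restriction to visited points is forced by the model.

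\begin{prop}\label{imposs}
Let $x\ne0$. The event $\Omega_x:=\{\max_{[0,1]}|B|<|x|/2\}$ has positive probability. Whatever the errors in \eqref{model}, no sequence of estimators based on $(B_{i/n},Y_{i/n})_{i<n}$ converges in probability to $r(x)$ for every Lipschitz function $r$.
\end{prop}

\begin{proof}
The space $C[0,1]$ is separable, so some open ball of radius $|x|/4$ contains $B$ with positive probability. Two independent copies $B',B''$ then both lie in this ball with positive probability. Since $(B'-B'')/\sqrt2$ has the law of $B$, we get $P(\Omega_x)>0$. On $\Omega_x$, the functions $r_0=0$ and $r_1(y)=(|y|-|x|/2)_+$ produce the same observations for every $n$, although $r_0(x)\ne r_1(x)$.
\end{proof}

For a concrete counterexample to the statement in \cite{araya}, take $r(y)=y$ and $x\neq0$. By Theorem \ref{main} the estimator converges to $p(x)$, which differs from $x$ on $\Omega_x$.

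\section{The tempered Hermite case}

We now show that (N) can be dropped for the errors \eqref{noise}. We first collect the properties of $Z^\lambda$ that we need. The computation adapts \cite[Theorem 3.5 and Remark 3.6]{bai}. Let $\sigma_n$ be the standard deviation of $Z^\lambda(1/n)$.

\begin{lemma}\label{Z}
Let $g$ be as in Definition \ref{kernel} and let $\lambda>0$. The process $Z^\lambda$ is well defined and has stationary increments. Moreover:
\begin{itemize}
\item[(i)] it has a version that is H\"older continuous on $[0,1]$ of every order $b<H$;
\item[(ii)] $n^H\sigma_n$ converges to a finite positive limit;
\item[(iii)] if $S_n=O(n^H)$, the errors \eqref{noise} satisfy $|E\,\xi_i\xi_j|\le C(1+|i-j|)^{2H-2}$, with $C$ independent of $n,i,j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_{s,t}(\y):=\int_s^t|g(u\one-\y)|\,du$, so that $|f^\mu_{s,t}|\le F_{s,t}$ for all $\mu\ge0$. For $u<v$, the substitution $u\one-\y=(v-u)\mathbf z$ and (H1) give
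\[
\int_{\R^k}|g(u\one-\y)g(v\one-\y)|\,d\y=C_g\,(v-u)^{2H-2}.
\]
By Tonelli's theorem,
\begin{equation}\label{dom}
\langle F_{s,t},F_{s',t'}\rangle=C_g\int_s^t\int_{s'}^{t'}|u-v|^{2H-2}\,dv\,du<\infty .
\end{equation}
Hence $Z^\lambda$ is well defined. Its increments are stationary, because a shift in time only translates the kernels $f^\lambda_{s,t}$.

By \eqref{dom} and the isometry \eqref{iso}, $E|Z^\lambda(t)-Z^\lambda(s)|^2\le C|t-s|^{2H}$. Now (i) follows from \eqref{hyper} and Kolmogorov's criterion. In the same way, after rescaling time by $n$,
\[
|E\,\xi_i\xi_j|\le k!\,C_g\,S_n^2\,n^{-2H}\int_i^{i+1}\int_j^{j+1}|u-v|^{2H-2}\,dv\,du,
\]
which gives (iii).

For (ii), homogeneity gives $\|f^\mu_{0,t}\|=t^H\|f^{\mu t}_{0,1}\|$. So, by dominated convergence,
\[
n^{2H}\sigma_n^2=k!\,\|f^{\lambda/n}_{0,1}\|^2\longrightarrow k!\,\|f^0_{0,1}\|^2<\infty .
\]
If the limit were zero, then for almost every $\y$ we would have $\int_0^tg(u\one-\y)\,du=0$ for all rational $t>0$, and hence for all $t>0$. Differentiating in $t$ and using Fubini's theorem, we would get $g=0$ almost everywhere, which is excluded.
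\end{proof}

\begin{remark}
The constant $S_n$ is printed as $\sigma_n$ in \cite{araya}, while the proof there uses the factor $n^H$, which is the order of the standardizing choice $1/\sigma_n$. By (ii), the condition $S_n=O(n^H)$ covers all three choices. By (iii), the covariance bound assumed in \cite{araya} then holds automatically, with $l_R=2H-2$.
\end{remark}

Since the weights vary slowly, we can freeze them on blocks and let the increments of $Z^\lambda$ telescope, as is done in Young integration.

\begin{theorem}\label{as}
Let the errors be given by \eqref{noise}, with $g$ as in Definition \ref{kernel}, $\lambda>0$ and $S_n=O(n^H)$. The joint law of $B$ and $Z^\lambda$ is arbitrary. Let $r$ be continuous, let $K$ be the Gaussian kernel, and let $0<\kappa<H_1/2$. Then, almost surely, $\hat r_n(x)\to r(p(x))$ uniformly for $x$ in bounded sets. In particular,
\[
\sup_{x\in B([0,1])}|\hat r_n(x)-r(x)|\longrightarrow0\qquad\mbox{almost surely.}
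\]
\end{theorem}

\begin{proof}
By Proposition \ref{bias}, it is enough to bound $M_2^{(n)}$. Choose $\theta\in(0,1)$ so small that $\varepsilon:=a(1-\theta)-2\kappa>0$. Then choose $b$ with $0<H-b<\min\{\theta(1-H),\varepsilon\}$. By Lemma \ref{Z}(i), there is an almost surely finite $D$ such that, for all $n$ and every set $I$ of consecutive indices,
\begin{equation}\label{tele}
\Big|\sum_{i\in I}\xi_i\Big|\le D\,n^{H-b}\,|I|^b .
\end{equation}

Let $m=\lceil n^\theta\rceil$. Partition $\{0,\dots,n-1\}$ into blocks $I$ of consecutive indices with $m\le|I|\le2m$, and put $w_I:=\min_{i\in I}w_i$. By \eqref{ratio} and the inequality $1-e^{-\eta}\le\eta$, for $i\in I$ we have
\[
0\le w_i-w_I\le\eta\,w_i,\qquad\mbox{where }\ \eta:=An^{2\kappa-a}(2m)^a=O(n^{-\varepsilon}).
\]
Also $\sum_I|I|\,w_I\le1$. Applying \eqref{tele} to the blocks and to single indices, we obtain
\[
|M_2^{(n)}(x)|\le\sum_Iw_I\Big|\sum_{i\in I}\xi_i\Big|+\eta\max_i|\xi_i|\le D\,n^{H-b}\big(m^{b-1}+\eta\big).
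\]
Since $m^{b-1}\le n^{-\theta(1-H)}$, the right side tends to zero by the choice of $b$. It depends on $x$ only through $A$, so the convergence is uniform on bounded sets.
\end{proof}

\section{Appendix: H\"older paths and Wiener chaos}

Kolmogorov's criterion \cite[Theorem I.2.1]{ry} has the following consequence. Let $\gamma\in(0,1)$, and suppose that $E|X_t-X_s|^q\le C_q|t-s|^{q\gamma}$ for all $q\ge2$ and $s,t\in[0,1]$. Then $X$ has a version that is H\"older continuous of every order less than $\gamma$. This applies to $B$ with $\gamma=H_1$, and it is the only external result behind Theorem \ref{main}.

Section 4 uses two further facts. For symmetric $f,f'\in L^2(\R^k)$, the integrals are centered and
\begin{equation}\label{iso}
E[I_k(f)I_k(f')]=k!\,\langle f,f'\rangle ;
\end{equation}
see \cite[Section 1.1.2]{nualart}. For each $q\ge2$ there is a constant $c_{k,q}$ such that
\begin{equation}\label{hyper}
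E|I_k(f)|^q\le c_{k,q}\big(E|I_k(f)|^2\big)^{q/2};
\end{equation}
see \cite[Theorem 5.10]{janson}.

\end{document}
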